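# Optimal dimension dependence of a pointwise accurate restricted Gaussian oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, the number of first-order queries needed to implement the restricted Gaussian oracle (RGO) with a density that is correct to a factor $e^{\pm\zeta}$ at every point of $\mathbb R^d$. The potential may be non-convex and has an $\alpha$-Hölder gradient, for any $\alpha\in(0,1]$. Fan, Yuan and Chen implement the RGO at constant cost, in total variation and $\chi^2$, with a step size $\eta_1\propto d^{-\alpha/(1+\alpha)}$. We show that for every step size $\eta$ up to a nearly dimension-free threshold, pointwise accuracy costs $\tilde\Theta(1+\sqrt{\eta/\eta_1})$ queries. This replaces their factor $d^{\alpha/(1+\alpha)}$ by its square root and strengthens the guarantee to the two-sided bound required by pure differential privacy. For smooth targets satisfying a log-Sobolev inequality, the same guarantee costs $\tilde O(\hat\kappa d^{1/4})$ queries without a warm start.

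## 1 Introduction

The proximal sampler [2] reduces sampling from $\nu\propto e^{-f}$ to repeated sampling from
$$\pi^{X|Y}(x\mid y)\propto\exp\big(-f(x)-|x-y|^2/(2\eta)\big).$$
A routine for this task is called an RGO. We consider semi-smooth potentials,
$$|\nabla f(x)-\nabla f(x')|\le L|x-x'|^\alpha,\qquad 0<\alpha\le1,\tag{1}$$
for which two step sizes are relevant:
$$\eta_0=L^{-2/(1+\alpha)},\qquad \eta_1=\eta_0\,d^{-\alpha/(1+\alpha)}.$$
Fan, Yuan and Chen [1] showed that approximate rejection sampling has constant cost at $\eta\approx\eta_1$. They asked whether another RGO can have better dimension dependence.

We settle this question for the distance
$$\mathsf d_\infty(\mu,\nu)=\|\log(d\mu/d\nu)\|_\infty .$$
It controls total variation (TV) and all Rényi divergences, in both directions. If the targets form an $\varepsilon$-differentially private mechanism, a sampler with $\mathsf d_\infty\le\delta$ has $(\varepsilon+2\delta)$-private output. A TV bound or a one-sided Rényi bound does not give this.

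**Contribution.** Theorem 1 gives an RGO that is accurate in $\mathsf d_\infty$ and costs $\tilde O(1+\sqrt{\eta/\eta_1})$ queries whenever $\eta\le\eta_0/\mathrm{polylog}$. Theorem 2 is a matching lower bound for every $\alpha$. It holds even if the output density only has to be at most $d$ times the target density. We deduce pointwise guarantees for strongly log-concave targets, under a log-Sobolev inequality (LSI), and for composite potentials.

| Task | Source | Queries | Guarantee |
|---|---|---|---|
| RGO, cost divided by $\eta$ | [1] | $\tilde O(L^{2/(1+\alpha)}d^{\alpha/(1+\alpha)})$ | TV, $\chi^2$ |
| | Theorems 1, 2 | $\tilde\Theta(L^{2/(1+\alpha)}d^{\alpha/(2+2\alpha)})$ | $\mathsf d_\infty$ |
| Smooth, LSI | [1] | $\tilde O(\hat\kappa d^{1/2})$ | TV, $\chi^2$ |
| | [10] | $\tilde O(\hat\kappa d^{1/5})$ | TV |
| | [12] | $\hat\kappa(\hat\kappa d/\delta)^{o(1)}$ | TV |
| | Proposition 2 | $\tilde O(\hat\kappa d^{1/4})$ | $\mathsf d_\infty$ |
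| Smooth, strongly convex | [9] | $\tilde O(\kappa^{6/7}d^{1/4})$ | TV |
| | Proposition 1 | $\tilde O(\kappa+\sqrt\kappa\,d^{1/4})$ | $\mathsf d_\infty$ |

*Table 1. Here $\kappa$ is the condition number, $\hat\kappa=L/C_{\rm LSI}$, and $\delta$ is the accuracy.*

**Related works.** For smooth potentials in TV, the dimension exponent has fallen to $1/3$ [7], to $1/4$ [8, 9], to $1/5$ [10], and at fixed accuracy to zero [11, 12]. We do not improve those dimension exponents in TV. Theorem 2 shows that exponents below $1/4$ cannot carry over to pointwise guarantees. Pointwise guarantees for constrained sampling are studied in [13, 14].

**Origin of the techniques.** Reflecting the auxiliary variable, and making a half-turn about a randomly anchored center, are ideas from [8, 9]. Lemma 5 is a discrete-time counterpart of Lu's Brenier-map argument [15]. Li and Lu [16] developed that argument into hypercontractivity for the underdamped diffusion. Our rare-event sampler follows Karp, Luby and Madras [17], and our rarely used brute-force branch is a standard device in perfect sampling [18]. We add a test, based on function values, which makes the chain exactly sub-invariant, and a way to restore the mass that this test removes.

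**Organization.** Section 2 gives background, and Section 3 constructs the RGO. Sections 4 and 5 derive sampling bounds. Proofs are in the appendices.

## 2 Background: the proximal sampler

A query returns $(f(x),\nabla f(x))$, and only queries are counted. Constants $c,C$ may depend on $\alpha$. The integer $\ell$ is a logarithmic parameter, always larger than a suitable constant, and $\epsilon=\ell^{-2}$.

We use a modulus of continuity $\omega$ for $\nabla f$ that is increasing and concave, with $\omega(\theta t)\le\theta^\alpha\omega(t)$ for $\theta\le1$. Under (1), $\omega(t)=Lt^\alpha$. Concavity gives $\omega(t)\le\omega(s)(1+t/s)$.

Write $\gamma=N(0,I)$ and $H(\cdot|\cdot)$ for relative entropy. A *trial* is a procedure that returns a point or aborts, so its law is a sub-probability measure.

### 2.1 Convergence with an exact RGO

Let $\mathsf S$ denote one step $Y\sim N(X,\eta I)$, $X'\sim\pi^{X|Y}(\cdot|Y)$, acting on densities relative to $\nu$. Suppose $\mathrm{Ent}_\nu(u^2)\le(2/C_{\rm LSI})\mathbb E_\nu|\nabla u|^2$ for all smooth $u$. Then [3, Theorem 3] and [19, Theorem 1.2 and Corollary 1.3] give, for probability densities $u$ and $p\ge2$,
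$$\log\|\mathsf Su\|_2\le\frac{\log\|u\|_2}{1+C_{\rm LSI}\eta},\qquad \|\mathsf Su\|_{1+(p-1)(1+C_{\rm LSI}\eta)}\le\|u\|_p.\tag{2}$$

Call $\nu\propto e^{-V}$ *tame* if $d$, $1/C_{\rm LSI}$ and $\mathbb E_\nu|X|^2$ are at most $e^\ell$, and $|\nabla V(x)|\le e^\ell(1+|x|)$. Put $\mathcal B=\{|x|\le e^{2\ell}\}$ and $B=e^{6\ell}$, and let $B'$ be the exponent conjugate to $B$.

**Lemma 1.** *Let $\nu$ be tame and $e^{-\ell}\le\eta\le1$.*

*(a) The transition density of $\mathsf S$ relative to $\nu$ is at most $e^B$ if either argument lies in $\mathcal B$. Hence $\sup_{\mathcal B}|\mathsf Su|\le e\|u\|_B$.*

*(b) There is a trial with law $(1\pm e^{-\ell})\mathbf 1_{\mathcal B^c}\nu$ and $O(1)$ expected queries.*

*(c) After $O(1+\ell/\log(1+C_{\rm LSI}\eta))$ steps from the origin, the relative density is $1\pm e^{-\ell}$ on $\mathcal B$.*

### 2.2 Existing RGO implementations

The rejection sampler of [1] develops the dimension-free one for Lipschitz potentials in [4]. A version using only gradients appears in [5], and an exact version for Lipschitz potentials in [6]. All of these work at step sizes of order at most $\eta_1$.

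### 2.3 Gaussian inequalities

We use four known facts.

**(G1)** The entropy inequality is $\mathbb E_\mu F\le H(\mu|\sigma)+\log\mathbb E_\sigma e^F$. It implies $|\mathbb E_\mu F|\le C\|F\|_{\psi_2(\sigma)}\sqrt{1+H(\mu|\sigma)}$, where $\psi_2$ is the sub-Gaussian norm. It also implies $|\mathbb E_\mu v-u|^2\le2tH(\mu|N(u,tI))$.

**(G2)** (Maurey–Pisier [20].) Under $N(u,tI)$, $\ \mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2t|\nabla F|^2/8}$.

**(G3)** (Nelson's inequality [21] with exponents $1+\vartheta^2$ and $2$, in entropy form.) Let $0<\vartheta<1$. Suppose the law of $\tilde v$ given $v$ has average relative entropy $e'$ with respect to $N(\vartheta v,(1-\vartheta^2)I)$. Then
$$H(\tilde v|\gamma)\le\tfrac{2\vartheta^2}{1+\vartheta^2}H(v|\gamma)+2e'\le\vartheta H(v|\gamma)+2e'.$$

**(G4)** (Fathi [22].) If $\mu_1$ is centered, then $W_2^2(\mu_1,\mu_2)\le2H(\mu_1|\gamma)+2H(\mu_2|\gamma)$.

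## 3 The optimal RGO for semi-smooth potentials

**Theorem 1 (RGO complexity in $\mathsf d_\infty$).** *Assume (1). Let $\ell\ge C\log(2d)$ and $\eta\le\eta_0/(4\ell^4)$. For every $y$, one can draw a point whose law is within $e^{-\ell/4}$ of $\pi^{X|Y}(\cdot|y)$ in $\mathsf d_\infty$. The expected number of queries is*
$$O\Big(\ell^7\big(1+\sqrt{\eta/\eta_1}\big)+\log\big(2+\sqrt\eta\,|\nabla f(y)|\big)\Big).$$

**Theorem 2 (lower bound).** *Let $d\ge C$ and $\eta\le\eta_0/4$. Suppose that for every compactly supported $f\in C^\infty$ satisfying (1), a randomized algorithm returns a point whose law is at most $d\cdot\pi^{X|Y}(\cdot|0)$. Then its expected number of queries, in the worst case over these $f$, is at least*
$$\sqrt{\eta/\eta_1}\,/(\log d)^C-1 .$$
*This holds even if a query reveals all derivatives of $f$ at the queried point.*

Theorem 1 follows by rescaling the next result.

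**Theorem 3.** *Let $V=|x|^2/2+f$ with $|\nabla f(0)|\le1$. Let $h\le\epsilon$ satisfy $d/h\le e^{\ell/100}$, and put $R=\sqrt d+1/h$. Assume*
$$\omega(h)\le\epsilon,\qquad h\,\omega(hR)\le\epsilon,\tag{3}$$
$$V(x')\ge V(x)+\langle\nabla V(x),x'-x\rangle+\tfrac14|x'-x|^2-\epsilon\quad\text{for all }x,x'.\tag{4}$$
*Then Algorithm 2 returns a point whose law is within $e^{-\ell/4}$ of $\nu\propto e^{-V}$ in $\mathsf d_\infty$, using $O(\ell^5/h)$ expected queries.*

The rest of this section works under the hypotheses of Theorem 3.

### 3.1 Small steps

Call $\phi$ *local* if $|\nabla\phi(0)|\le\epsilon$ and $\nabla\phi$ has modulus $\bar\omega(t)=h\omega(ht)$. By (3),
$$\bar\omega(t)\le\epsilon h(1+t),\qquad|\nabla\phi(v)|\le\epsilon(2+|v|/R).\tag{5}$$
Write $\rho\propto e^{-\phi}\gamma$.

**Lemma 2.** *(a) If $s\omega(s)\le\epsilon/2$, then $O(\log(2+s|\nabla f(y)|))$ queries find a point $\hat x$ such that $\phi(v)=f(\hat x+sv)+\langle\hat x-y,v\rangle/s$ has $|\nabla\phi(0)|\le\epsilon$. In the coordinates $x=\hat x+sv$, the RGO for $f$ with step size $s^2$ is $\rho$. If $s\le h$, then $\phi$ is local.*

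*(b) Let $\phi$ be local, $t\le1$, $\sigma=N(u,tI)$ and $\tilde\sigma\propto e^{-\phi}\sigma$. For any $\mu$, each of $H(\mu|\sigma)$ and $H(\mu|\tilde\sigma)$ is at most twice the other plus $Ct\epsilon^2(1+|u|^2/R^2)$.*

Given a local $\phi$ and an *anchor* $W\in\mathbb R^d$, set
$$a=\nabla\phi(W),\qquad\phi_W(q)=\phi(q-a)-\langle a,q\rangle,\qquad g=\nabla\phi_W.$$
Then $v\sim\rho$ exactly when $q=v+a$ has law $\rho_W\propto e^{-\phi_W}\gamma$.

We move $z=(q,p)$ by the rotation $\Phi_tz=(q\cos t+p\sin t,\ p\cos t-q\sin t)$. Along this circle, $\phi_W$ has derivative $r=\langle g(q),p\rangle$. Write $\mathbf z=(W,q,p)$, and let $\mathrm{osc}(\mathbf z)$ be the oscillation of $\phi_W$ on the circle.

Let $M=2^{\lceil2\ell/\alpha\rceil}$. Call $\mathbf z$ *regular* if $|\mathbf z|\le10R$ and $|r|\le1/8$ at all angles $2\pi j/M$. Let $\Lambda_0=\gamma^{\otimes3}$ and $\Lambda_1=\gamma(dW)\rho_W(dq)\gamma(dp)$. A trial is *rare* if it begins by aborting with probability $1-e^{-\ell^3}$ and otherwise uses $e^{O(\ell)}$ expected queries.

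**Lemma 3.** *(a) Let $\psi(\mathbf z)$ vanish at regular points, satisfy $0\le\psi\le e^{\rm osc}$, and be computable with $O(M)$ queries. Then $\psi\Lambda_0$ and $\psi\Lambda_1$ are laws of rare trials.*

*(b) One can sample exactly from $\rho$ with $O(1)$ expected queries.*

Part (b) is an exact version of the rejection sampler of [1].

### 3.2 An audited half-turn

We need a move that sends $v$ close to its mirror image and respects $\rho$. Define
$$\tilde g=g\,\mathbf 1\{|g|\le1/\ell\},\quad\tilde r=\langle\tilde g,p\rangle,\quad\lambda=1-\mathrm{clip}_{[-1/2,1/2]}(\tilde r),\quad k=\lambda\,e^{-(\tilde r-1/4)_+}/\mathcal Z(q),$$
where $\mathcal Z(q)$ makes $\int k\,\gamma(dp)=1$. Since $\int\lambda\,\gamma(dp)=1$, we have $1-e^{-\ell}\le\mathcal Z\le1$.

The *kick* $J$ fixes $q$. It moves the component of $p$ along $\tilde g$ by the increasing map that sends $\gamma$ to $k\gamma$. The function $\log k$ is $3|\tilde g|$-Lipschitz in that component. The new one-dimensional law therefore lies between $N(-3|\tilde g|,1)$ and $N(3|\tilde g|,1)$ in likelihood-ratio order, so
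$$J(q,p)=(q,\ p+\theta\tilde g)\quad\text{with }|\theta|\le3.\tag{6}$$

> **Algorithm 1 (half-turn from $v$).**
> 1. Draw $W,p_0\sim\gamma$ and a rate-one Poisson process on $[0,\pi]$.
> 2. Start at $(v+a,p_0)$ and follow $\Phi$, applying $J$ at the first $\ell$ Poisson times.
> 3. Return $v'=q_\pi-a$.

The *audited* half-turn aborts if there are at least $\ell$ Poisson times, or if a segment of free motion fails the following test. Suppose the segment ends at time $t$ in state $z$, before any kick at that time. Put
$$G(s)=\exp\big(-s-\phi_W(\Phi_{-s}z)+\phi_W(z)\big),\qquad0\le s\le t,$$
with $\phi_W$ evaluated at the position component. The first segment passes if $G(t)\le1$.

For later segments, divide $[0,t]$ dyadically into $M$ leaves. A leaf $I=[s_1,s_2)$ is *good* if $G$ is nonincreasing on the set of endpoints of the dyadic intervals containing $I$. Define
$$\sigma=\min\{2,\ (G(s_1)-G(s_2))/|I|\}$$
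on a good leaf, and $\sigma=0$ on other leaves. A segment of length $s$ passes with probability
$$\min\Big\{1,\ \frac{\sigma(s)}{G(s)\,k(\Phi_{-s}z)}\Big\}.$$
Each test uses $O(\ell)$ queries.

**Lemma 4.** *(a) If $v\sim\rho$, the audited half-turn has law $\rho-\Delta-\Delta'$. Here $0\le\Delta'\le Ce^{-\ell}\rho$, and $\Delta/(1+\pi)$ is the law of a rare trial.*

*(b) Without the audit, $H(v'|\rho)\le(1+C\epsilon h)H(v|\rho)+C\epsilon h$ for every input law.*

*(c) Give $(v,p_0,W,\text{times})$ any law with relative entropy $K$ with respect to $\rho\otimes\gamma\otimes\gamma\otimes\mathrm{Poisson}$. Then*
$$|\mathbb E(v+v')-2\mathbb E_\rho v|\le C(h/\ell)\sqrt{1+K}.$$

### 3.3 The reflected chain

Let $\Pi(x,y)\propto\exp(-V(x)-|x-y|^2/(2h^2))$, $\tau=h/\ell$ and $\vartheta=\sqrt{1-\tau}$. The conditional $\Pi(\cdot|y)$ is an RGO for $f$ with step size $s^2=h^2/(1+h^2)$, so it has local coordinates. We alternate two updates.

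- **$X$-step.** In the local coordinates of $\Pi(\cdot|Y)$, draw $\tilde v\sim N(\vartheta v,\tau I)$. Draw $v_1$ exactly from the law proportional to $e^{-\phi}N(\vartheta\tilde v,\tau I)$, which is another small-step RGO. Apply a half-turn to $v_1$.
- **$Y$-step.** Draw $Y'\sim N(X-\vartheta(Y-X),\ h^2\tau I)$.

A *block* consists of $n=2\lceil\ell^2/h\rceil$ alternating steps. Let $w_j=\frac2n\sin^2(\pi j/n)$ for $0\le j\le n$. These weights sum to one.

Each update nearly reverses the error in a conditional mean, so these errors cancel in a time average. The following inequality turns that cancellation into an entropy bound.

**Lemma 5.** *Let $H(\Gamma|\Pi)<\infty$. Put $m^X=\mathbb E_\Gamma[Y|X]-X$ and $m^Y=\mathbb E_\Gamma[X|Y]-\mathbb E_\Pi[X|Y]$. With norms in $L^2(\Gamma)$,*
$$H(\Gamma_Y|\Pi_Y)\le2\,\mathbb E_\Gamma H(\Gamma_{Y|X}|\Pi_{Y|X})+4h^{-4}\big(\|m^X\|^2+\|m^Y\|^2\big)+\epsilon.$$

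**Lemma 6.** *(a) Start from $\mu$ with $H(\mu|\Pi)\le e^\ell$. Run $\ell^2$ unaudited blocks, each stopped at an independent index $j\sim w$. The resulting law is within $2e^{-\ell/2}$ of $\Pi$ in TV.*

*(b) Let $\mathsf P$ be a full audited block, acting on densities relative to $\Pi$. Then $\|\mathsf P^{30\ell}\|_{B'\to B}\le n^4$.*

> **Algorithm 2.** Repeatedly choose one of three trials uniformly, until a point is returned.
>
> *Main trial.*
> 1. Draw $X\sim\gamma$ and $Y\sim N(X,h^2I)$, and run the procedure of Lemma 6(a).
> 2. Abort if $X\notin\mathcal B$. Otherwise make one exact proximal step for $\nu$, of size $h^2$, and redraw $Y\sim N(X,h^2I)$.
> 3. Run $30\ell$ audited blocks and one more exact proximal step. Return $X$ if it lies in $\mathcal B$, and abort otherwise.
>
> *Repair trial.* Insert the missing mass $\Delta$ of Lemma 4(a) at a random half-turn of stage 3, and complete that stage. Appendix C.1 gives the details.
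>
> *Tail trial.* Use Lemma 1(b).

## 4 Complexity of proximal sampling

### 4.1 Strongly convex and smooth potentials

**Proposition 1.** *Let $f$ be $\beta$-strongly convex and $L$-smooth, with $\kappa=L/\beta$. Suppose a point $x_0$ with $|\nabla f(x_0)|\le\sqrt\beta$ is given. For $\delta\in(0,1)$, one can sample within $\delta$ of $\nu\propto e^{-f}$ in $\mathsf d_\infty$ using*
$$O\big((\kappa+\sqrt\kappa\,d^{1/4})\log^7(2\kappa d/\delta)\big)$$
*expected queries.*

By Theorem 2 with $\alpha=1$, the exponent $1/4$ is necessary already when $\kappa\le2$.

### 4.2 Non-log-concave distributions

**Proposition 2.** *Let $f$ be $L$-smooth and let $\nu\propto e^{-f}$ satisfy an LSI. Suppose a point $x_0$ with $\mathbb E_\nu|X-x_0|^2\le\mathcal M_2$ is given. One can sample within $\delta$ of $\nu$ in $\mathsf d_\infty$ using $\tilde O(\hat\kappa d^{1/4})$ expected queries. The hidden factor is polylogarithmic in $d$, $\hat\kappa$, $L\mathcal M_2$ and $1/\delta$.*

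For general $\alpha$, $T$ steps with our RGO give a law within $Te^{-\ell/4}$, in $\mathsf d_\infty$, of $T$ exact proximal steps. The guarantees of [3] under log-concavity or a Poincaré inequality therefore transfer as well. They depend on the total time $\eta T$, whose unit cost appears in Table 1.

## 5 Composite potentials

Let $f=\sum_jf_j$, where $f_j$ satisfies (1) with parameters $(L_j,\alpha_j)$, and let $\alpha=\min_j\alpha_j>0$. Take $\omega(t)=\sum_jL_jt^{\alpha_j}$ and define $\eta_0,\eta_1$ by
$$\sqrt{\eta_0}\,\omega(\sqrt{\eta_0})=1,\qquad\sqrt{\eta_1}\,\omega(\sqrt{\eta_1d})=1.\tag{7}$$
For one term this agrees with Section 1. In general, $1/\eta_1$ is at most the quantity $M_{L,d}=\big(\sum_jL_j^{1/(1+\alpha_j)}d^{\alpha_j/(2+2\alpha_j)}\big)^2$ of [1].

**Proposition 3.** *Theorem 1 holds for composite potentials with the definitions (7). Proposition 2 holds with $\tilde O\big((1+(C_{\rm LSI}\eta_0)^{-1})\sqrt{\eta_0/\eta_1}\big)$ queries, with $1/\eta_0$ replacing $L$ in the logarithms.*

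## 6 Concluding remark

For pointwise accuracy, the step size of [1] is, up to logarithms, the largest with polylogarithmic cost. Beyond it the optimal cost grows as the square root of the step size. Theorem 2 also applies to exact samplers, but Algorithm 2 is not exact, and we have not shown that the same cost suffices for zero error. We have not optimized the logarithms.

## A Proofs of technical lemmas

### A.1 Proof of Lemma 1

(a) The ball of radius $e^{2\ell}+1$ has mass at least $1/2$, and $V$ oscillates on it by at most $3e^{5\ell}$. Hence $\nu\ge\exp(-4e^{5\ell})$ there.

Let $N_x$ be the density of $N(x,\eta I)$, with $x\in\mathcal B$. For each $y$, the bound $N_{x'}(y)\ge e^{-1/2}N_x(y)$ holds on half of the ball $|x'-x|\le\sqrt\eta$. Thus $N_x\le e^B\nu^Y$, where $\nu^Y=\nu*N_0$. The transition density is $\int N_xN_{x'}/\nu^Y$, which is symmetric and at most $e^B$. Jensen's inequality gives the last claim.

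(b) Herbst's argument gives $\nu(|x|\ge e^{\ell/2}+t)\le\exp(-e^{-\ell}t^2/2)$. Within distance $e^{-\ell}/(2+|x|)$ of $x$, the potential changes by at most one. Comparing $\nu(x)$ with the mass of this small ball yields
$$\nu(x)\le\exp(-e^{-\ell}|x|^2/4),\qquad x\notin\mathcal B.$$

Proceed only with probability $p=\exp(-e^{2\ell})$. Estimate $\int e^{-V}$ to relative error $e^{-\ell}/2$ by a Riemann sum $\hat Z$ over $\mathcal B$ with mesh $e^{-6\ell}$. This costs $\exp(O(\ell e^\ell))\le1/p$ queries. Draw $x$ from the density $N$ of $N(0,4e^\ell I)$, and return it with probability
$$\mathbf 1_{\mathcal B^c}(x)\,e^{-V(x)}/(\hat Z\,p\,N(x)).$$
The tail bound shows that this is at most one.

(c) After one step, $\log\|u\|_2\le B$ by (a). The first inequality in (2) then achieves $\|u-1\|_2\le e^{-2\ell}$ in the stated number of steps. The second, applied to a multiple of $|u-1|$, raises the exponent from $2$ to $B$ in as many steps. One last step and (a) finish the proof. ∎

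### A.2 Proof of Lemma 2

(a) Iterate $x_{i+1}=y-s^2\nabla f(x_i)$ from $x_0=y$. The residuals $t_i=|x_i-x_{i+1}|/s$ satisfy $t_{i+1}\le s\omega(st_i)\le\epsilon(1+t_i)/2$. Stop when $t_i\le\epsilon$ and take $\hat x=x_i$, so that $|\nabla\phi(0)|=t_i$. The other claims follow by substitution.

(b) By (G2) and (5), for $|\theta|\le2$,
$$\log\mathbb E_\sigma e^{\theta(\phi-\mathbb E_\sigma\phi)}\le Ct\epsilon^2(1+|u|^2/R^2).$$
Hence $\log\int\tilde\sigma^2/\sigma$ and $\log\int\sigma^2/\tilde\sigma$ obey a bound of the same form. Apply (G1) to $\pm\log(\tilde\sigma/\sigma)$. ∎

### A.3 Proof of Lemma 3

By (5), everywhere on the circle through $\mathbf z$,
$$|g|\le C\epsilon(1+|\mathbf z|/R).\tag{8}$$
If $|\mathbf z|\le10R$, then over an angle $2\pi/M$ the slope $r$ changes by at most $CRM^{-\alpha}\le e^{-\ell}$. In particular, $|r|\le1/4$ on a circle through a regular point.

(a) Fix $\iota\in\{0,1\}$. Let $(q_j,p_j)$ be the state at angle $2\pi j/M$. Let $s_j$ be the component of $p_j$ along $g(q_j)$, using a fixed direction if $g(q_j)=0$.

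Choose $j$ uniformly and draw $(W,q_j,p_j)$ as under $\Lambda_\iota$, with one change: with equal probabilities, double the variance either of $s_j$ or of all of $(W,p_j)$. Rotate back. The density of the result relative to $\Lambda_\iota$ is
$$\Upsilon=\frac1{2M}\sum_je^{\iota(\phi_W(q)-\phi_W(q_j))}\Big(2^{-1/2}e^{s_j^2/4}+2^{-d}e^{(|W|^2+|p_j|^2)/4}\Big).$$
At irregular points, $\Upsilon\ge e^{\ell^3+\rm osc}$, as the following two cases show.

- If $|\mathbf z|\le10R$, then (8) gives $s:=\max_j|s_j|\ge c\ell^2$ and $\mathrm{osc}\le C\epsilon s+1$. The first term suffices.
- If $|\mathbf z|>10R$, then $|W|^2+|p_j|^2\ge|\mathbf z|^2/2$ for $j=0$ or $j=M/4$. Also $\mathrm{osc}\le C\epsilon|\mathbf z|^2/R$ and $R^2\ge d+\ell^4$. The second term suffices.

So run this proposal with probability $e^{-\ell^3}$, and accept with probability $e^{\ell^3}\psi/\Upsilon$. For $\iota=1$ the proposal needs a sample from $\rho$. Part (b) supplies it, and uses only $\iota=0$.

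(b) Let $U=\frac12e^{\phi_W(p)-\phi_W(q)}$. With probability $1/2$, draw from $\Lambda_0$ and accept with probability $\min\{1,U\}$. Otherwise use (a) with $\psi=(U-1)_+$. This vanishes at regular points because $\pi/8<\log2$.

The accepted measure is $\frac12U\Lambda_0$, whose mass is at least $1/4$ by Jensen's inequality. Under it, $q$ given $W$ has law $\rho_W$. Repeat until acceptance and return $q-a$. ∎

### A.4 Proof of Lemma 4

(a) Fix $W$ and take densities relative to $\rho_W\otimes\gamma$. Paths that have no kick before time $t$ and pass the test at $t$ have density $b_0(t,z)=G(t)\mathbf 1\{G(t)\le1\}$. Adding one kick and one tested segment applies the operator
$$(\mathcal Tu)(t,z)=\int_0^t\min\{G(s)k(\Phi_{-s}z),\ \sigma(s)\}\ u(t-s,\ J^{-1}\Phi_{-s}z)\,ds.$$
This uses that $\Phi$ preserves $\gamma\otimes\gamma$, while $J$ multiplies it by $k$ and fixes the position. The audited output therefore has density $\sum_{i<\ell}\mathcal T^ib_0(\pi,\cdot)$.

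Two good leaves both inspect the midpoint of their lowest common dyadic ancestor. Their intervals $(G(s_2),G(s_1))$ are thus disjoint subsets of $[G(t),1]$. It follows that $b:=b_0+\mathcal T1\le1$. Since $\sigma\le2$, we also have $\mathcal T^i1\le(2\pi)^i/i!$. Iterating the identity $1=b_0+(1-b)+\mathcal T1$ gives
$$1=\sum_{i\ge0}\mathcal T^ib_0+\sum_{i\ge0}\mathcal T^i(1-b).\tag{9}$$

At a regular point, $-G'=G(1-r)=\mathcal ZGk$ lies in $(0,5/4]$ and varies by at most $Ce^{-\ell}$ on each leaf. All leaves are then good, and $b\ge1-Ce^{-\ell}$. The regular part of $1-b$, together with the terms $i\ge\ell$ of the first sum in (9), therefore contributes at most $Ce^{-\ell}$. This contribution defines $\Delta'$.

The remainder, $\sum_i\mathcal T^i[(1-b)\mathbf 1_{\rm irregular}](\pi,\cdot)$, defines $\Delta$. It is sampled as follows.

1. Draw $\mathbf z$ from $\mathbf 1_{\rm irregular}\Lambda_1$ by Lemma 3, and draw $t$ from $(\delta_\pi+\mathrm{Leb}_{[0,\pi]})/(1+\pi)$.
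2. Estimate $b(t,z)$ using one uniform point in each leaf. The estimate $\hat b$ is unbiased and lies in $[0,1]$. Continue with probability $1-\hat b$.
3. If $t<\pi$, kick and continue the audited motion to time $\pi$, with no limit on the number of kicks. Return $q_\pi-a$.

This is a rare trial with law $\Delta/(1+\pi)$.

(b) Let $N$ be the number of Poisson times, $t_i$ the kick times, and $z_{t_i}$ the states just after the kicks. Let $u$ be the initial relative density. Given $W$, the joint density of $(z_\pi,(t_i))$ is
$$u(z_0)\,e^{\phi_W(q_\pi)-\phi_W(q_0)}\,e^{-\pi}\prod_ik(z_{t_i}),$$
with $e^{-t_\ell}$ in place of $e^{-\pi}$ if $N\ge\ell$.

Compare this with the process that starts from $z_\pi\sim\rho_W\otimes\gamma$, runs backward, and undoes kicks at rate $\lambda$. Its density is $e^{-\int\lambda}\prod_i\lambda(z_{t_i})$. Data processing gives
$$H(v'|\rho)-H(v|\rho)\le\mathbb E\Big[\int_0^\pi(r-1+\lambda)\,dt+\sum_i\log\frac k\lambda(z_{t_i})+\pi\mathbf 1_{N\ge\ell}\Big].$$
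We have $\tilde r-1+\lambda\le(\tilde r-\frac12)_+$. By (6), a kick changes $\tilde r$ by at most $3/\ell^2$, so
$$\log(k/\lambda)(Jz)\le-(\tilde r(z)-\tfrac12)_++Ce^{-\ell}.$$
By the Poisson compensation formula, the terms $(\tilde r-\frac12)_+$ cancel in expectation up to the $\ell$-th kick. The entropy increase is thus at most
$$Ce^{-\ell}+\mathbb E\int_0^\pi|r|\big(\mathbf 1_{|g|>1/\ell}+\mathbf 1_{N\ge\ell}\big)dt.$$

Let $S=|(v,p_0,W)|$. The kicks have total length at most $3$, so (8) gives $|r|\le C\epsilon(R+S^2/R)$. Moreover, $|g|>1/\ell$ forces $S\ge10R$. Since $\mathbb E_{\gamma^{\otimes3}}\exp(\frac14S^2\mathbf 1_{S\ge10R})\le2$, (G1) and Lemma 2(b) give
$$\mathbb ES^2\mathbf 1_{S\ge10R}\le C(1+H(v|\rho)).$$
Finally, $N$ is independent of $S$, $\Pr(N\ge\ell)\le e^{-\ell}$, and $1/R\le h$. This proves (b).

(c) Fix a unit vector $e$. Put $\bar g=\mathbb E_\gamma\nabla\phi$ and $F=\langle e,\nabla\phi-\bar g\rangle$. By (5), $F$ is within $\epsilon h$ of an $\epsilon h$-Lipschitz function, so $\|F\|_{\psi_2(\gamma)}\le C\epsilon h$. By (6),
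$$|\langle e,v+v'+2\bar g\rangle|\le2|F(W)|+3\sum_i|F(q_{t_i}-a)-F(W)|.$$
The point $q_t-a$ is within $2|a|+3$ of $v\cos t+p_0\sin t$. If $v\sim\gamma$, the latter is standard Gaussian given the times. The left side then has $\psi_2$ norm at most $C\ell\epsilon h=Ch/\ell$. Apply (G1) and Lemma 2(b). Integration by parts gives $\mathbb E_\rho v=-\mathbb E_\rho\nabla\phi$, which is within $C\epsilon h$ of $-\bar g$ by the same two facts. ∎

## B The entropy inequality and its consequences

### B.1 Proof of Lemma 5

Write $\Pi_Y=e^{-V_h}$. Then $\mathbb E_\Pi[X|Y]=Y-h^2\nabla V_h(Y)$ and $\nabla V_h(Y)=\mathbb E_\Pi[\nabla V(X)|Y]$.

In local coordinates, $\nabla V$ equals $sv+\nabla\phi(v)/s$ plus a constant. The proof of Lemma 2(b) gives $\|d\rho/d\gamma\|_{L^2(\gamma)}\le2$. With the bound on $F$ above, this shows that the centered components of $\nabla V(X)$ have $\psi_2$ norm $O(\epsilon)$ under $\Pi(\cdot|y)$. Hence (4) gives
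$$V_h(y+u)-V_h(y)=-\log\mathbb E_{\Pi(\cdot|y)}e^{V(X)-V(X+u)}\ge\langle\nabla V_h(y),u\rangle+\tfrac18|u|^2-\epsilon.\tag{10}$$

Let $T=T(Y)$ be the Brenier map from $\Gamma_Y$ to $\Pi_Y$, and write $\mathrm{ent}$ for differential entropy. As $\Pi$ has Gaussian tails and $H(\Gamma|\Pi)<\infty$, the second moments, entropies and mutual informations below are finite.

Condition on $X$. Let $U$ and $U'$ be the conditionally centered versions of $Y/h$ and $T/h$. Their joint law has cyclically monotone support, so it is an optimal coupling. Expanding (G4) gives
$$\mathbb E\langle U,U'\rangle\ge\mathrm{ent}(U)+\mathrm{ent}(U')-d\log2\pi,$$
or equivalently
$$\mathbb E\langle U,U-U'\rangle\le2H(U|\gamma)+\mathrm{ent}(U)-\mathrm{ent}(U').$$

Now average over $X$. Centering lowers relative entropy with respect to $\gamma$, and $I(X;T)\le I(X;Y)$. With $K=\mathbb EH(\Gamma_{Y|X}|\Pi_{Y|X})$, we obtain
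$$h^{-2}\,\mathbb E\langle Y-\mathbb E[Y|X],\,Y-T\rangle\le2K+\mathrm{ent}(Y)-\mathrm{ent}(T).$$
The left side equals $\mathbb E\langle\nabla V_h(Y)-h^{-2}(m^X+m^Y),\,Y-T\rangle$. Also
$$H(\Gamma_Y|\Pi_Y)=\mathbb E[V_h(Y)-V_h(T)]-\mathrm{ent}(Y)+\mathrm{ent}(T).$$
Combining these with (10),
$$H(\Gamma_Y|\Pi_Y)\le2K+h^{-2}(\|m^X\|+\|m^Y\|)\|Y-T\|-\tfrac18\|Y-T\|^2+\epsilon.$$
Maximizing over $\|Y-T\|$ proves the lemma. ∎

### B.2 Averaging over a block

Let $Z_0,\dots,Z_n$ be the states of a block. Let $\Gamma$ be a law of $Z_0$ and all the draws in the block, counting each exact small-step sample as one draw. We allow two cases:

- $\Gamma$ is the true law of the unaudited block, from some initial law.
- $\Gamma$ is any law under which the audited block does not abort.

Let $e_j$ be the average relative entropy of the draws in step $j$, given the past, with respect to their true conditional law. Put $E=\sum_je_j$ and $H_j=H(Z_j|\Pi)$. In the first case, $E=0$.

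**Lemma 7.** *The mixture $\bar\Gamma=\sum_jw_j\mathrm{Law}_\Gamma(Z_j)$ satisfies $H(\bar\Gamma|\Pi)\le\frac C\ell(1+H_0+E)$.*

*Proof.* Assume $Q=1+H_0+E$ is finite. Step $j$ updates one variable and fixes the other. Let $K_j,K_j'$ be the average conditional relative entropies of the updated variable, with respect to $\Pi$, before and after the step. Thus $H_{j+1}-H_j=K_j'-K_j$. Let $m_j,m_j'$ be the corresponding conditional means, minus the conditional mean under $\Pi$. We claim
$$K_j'\le(1-c\tau)K_j+2e_j+C\epsilon h,\tag{11}$$
$$\|m_j+m_j'\|^2\le Ch^2\big(\tau^2(1+K_j)+\tau e_j\big),\qquad\|m_j\|^2\le Ch^2(1+K_j).\tag{12}$$
For a $Y$-step these follow directly from (G3) and (G1).

*Proof of (11) for an $X$-step.* Condition on $Y$ and drop the index. Let $e'$ be the relative entropy cost of $\tilde v$ given $v$, $e''$ that of $v_1$ given $(v,\tilde v)$, and $e'''$ that of the half-turn. By convexity their sum is at most $e$. Put $\chi=\tau\epsilon^2(1+K+e)$, and note that $\mathbb E|\tilde v|^2\le C(d+K+e)$.

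Let $I$ be the average relative entropy of $v$ given $\tilde v$ with respect to the law proportional to $e^{-\phi}N(\vartheta\tilde v,\tau I)$. Let $I_0$ be the same quantity with respect to $N(\vartheta\tilde v,\tau I)$. The chain rule and (G3) give
$$I_0=H(v|\gamma)+e'-H(\tilde v|\gamma)\ge\tfrac\tau2H(v|\gamma)-e'.$$
Using Lemma 2(b) twice, $I\ge\tau K/8-e'/2-C\chi$. The chain rule and data processing also give $H(v_1|\rho)\le K+e'-I+e''$.

An audited half-turn adds at most $e'''$, because it maps $\rho$ to a measure below $\rho$. An unaudited one is covered by Lemma 4(b). Since $\epsilon h=\tau/\ell$, (11) follows.

*Proof of (12) for an $X$-step.* Write
$$v_1-v=-\tau v+\vartheta(\tilde v-\vartheta v)+(v_1-\vartheta\tilde v).$$
By (G1) and Lemma 2(b), the means of these three terms have norms at most $C\tau\sqrt{1+K}$, $\sqrt{2\tau e'}$ and $C\sqrt{\tau(e''+\chi)}$. Adding the bound of Lemma 4(c) for $v_1+v'$ gives the first estimate. The second follows from (G1) and Lemma 2(b).

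*Averaging.* We have $n\epsilon h\le4$ and $n\tau\ge\ell$. Summing (11) gives
$$\frac1n\sum_j(K_j+K_j')\le CQ/\ell.$$
Each state of positive weight is adjacent to one step of each type. By convexity, both conditional relative entropies of $\bar\Gamma$ are at most $CQ/\ell$.

For the conditional means of $\bar\Gamma$, Cauchy–Schwarz and $|\sqrt{w_{j+1}}-\sqrt{w_j}|\le Cn^{-3/2}$ give
$$\|m^X\|^2+\|m^Y\|^2\le\sum_j\frac{\|w_jm_j+w_{j+1}m_j'\|^2}{w_j+w_{j+1}}\le\frac Cn\sum_j\|m_j+m_j'\|^2+\frac C{n^3}\sum_j\|m_j\|^2.$$
By (12), this is at most $Ch^4Q/\ell^2$. Lemma 5 and the chain rule finish the proof. ∎

### B.3 Proof of Lemma 6

(a) Call $\ell$ randomly stopped blocks a *round*. By Lemma 7, a round takes any law of relative entropy at most $e^\ell$ to one of relative entropy at most $1/32$. By Pinsker's inequality, that law is within $1/8$ of $\Pi$ in TV. By Lemma 4(a), a round moves $\Pi$ itself by at most $\delta_1=C\ell ne^{-\ell}$.

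Let $\mu_i$ be the law after $i\ge1$ rounds, and let $t_i=\mathrm{TV}(\mu_i,\Pi)$. Write the Jordan decomposition as $\mu_i-\Pi=t_i(\mu_+-\mu_-)$. Since $\mu_+\le\mu_i/t_i$ and $\mu_-\le\Pi/t_i$, we have $H(\mu_\pm|\Pi)\le3/t_i$.

If $t_i\ge e^{-\ell/2}$, applying a round to both parts gives $t_{i+1}\le t_i/4+\delta_1$. In every case $t_{i+1}\le t_i+\delta_1$. Hence $t_\ell\le2e^{-\ell/2}$.

(b) By Lemma 4(a), $\mathsf P$ is a contraction on $L^1$ and on $L^\infty$. We show that $\|\mathsf P\|_{2\to4}\le n$.

Let $u$ be a bounded probability density with $u'=\mathsf Pu\ne0$, and let $\mathbb P_u$ be the law of the block started from $u\Pi$. Define $\Gamma$ by tilting $\mathbb P_u$ by $u'(Z_n)^3\mathbf 1_{\rm no\ abort}/\|u'\|_4^4$. Under $\Gamma$, the final density is $(u')^4/\|u'\|_4^4$. Direct computation and (G1) give
$$\tfrac34H_n-\log\|u'\|_4=H(\Gamma|\mathbb P_u)=H_0-\mathbb E_\Gamma\log u(Z_0)+E\ge\tfrac12H_0-\log\|u\|_2+E.$$
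Sub-invariance gives $H_n\le H_j+E$ for every $j$. Also $\sum_jw_jH_j\le H(\bar\Gamma|\Pi)+\log n$. By Lemma 7,
$$H_n\le\tfrac C\ell(1+H_0+E)+E+\log n.$$
For large $\ell$, the last two displays give $\|u'\|_4\le n\|u\|_2$.

Riesz–Thorin interpolation with $L^1$ shows that one block takes $t=1-1/p\le1/2$ to $3t/2$, with norm at most $n^{2t}$. Starting from $t=\frac12(2/3)^{15\ell}\le1/B$, we reach $L^2$ in $15\ell$ blocks, with total norm at most $n^2$.

Interpolation with $L^\infty$ gives $\|\mathsf P\|_{p\to2p}\le n^{2/p}$ for $p\ge2$. Another $15\ell$ blocks reach $L^B$, again with total norm at most $n^2$. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 3

*Tameness.* The supremum over $x$ of the right side of (4) is a $\frac12$-strongly convex function of $x'$, lying between $V-\epsilon$ and $V$. By the Bakry–Émery and Holley–Stroock criteria, $C_{\rm LSI}\ge1/3$.

By (4), $\langle\nabla V(x)-\nabla V(0),x\rangle\ge|x|^2/2-2\epsilon$. Together with $\mathbb E_\nu\langle X,\nabla V(X)\rangle=d$, this gives $\mathbb E_\nu|X|^2\le Cd$. By (3), $|\nabla V(x)|\le C(1+|x|)/h$. Thus $\nu$ is tame, and $H(\gamma|\nu)\le Cd/h\le e^\ell$.

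*A slow sampler.* Proximal steps for $\nu$ of size $h^2$ can be made exactly, by Lemmas 2 and 3. Choose with equal probabilities between the chain of Lemma 1(c), aborted outside $\mathcal B$, and the trial of Lemma 1(b). Repeat until a point is returned. This samples $(1\pm Ce^{-\ell})\nu$ with $e^{O(\ell)}$ expected queries. Adding Gaussian noise gives the same accuracy for $\Pi_Y$.

*The main trial.* Let $u$ be the density relative to $\Pi$ after stage 2. Lemmas 6(a) and 1(a) give $\|u-1\|_1\le Ce^{-\ell/2}$ and $\|u-1\|_\infty\le e^B$. Hence $\|u-1\|_{B'}\le Ce^{-\ell/2}$.

Let $\nu_0$ be the output law of stage 3 when it starts from $\Pi$. By Lemmas 6(b) and 1(a), the main trial has law
$$\nu_0\pm Cn^4e^{-\ell/2}\,\mathbf 1_{\mathcal B}\nu.\tag{13}$$

*The repair trial.* Stage 3 has $T=15\ell n$ half-turns. Its other moves preserve $\Pi$, until the final restriction to $\mathcal B$. Let $\nu_i$ be the output law obtained by starting just after the $i$-th half-turn from $\Pi_Y(dy)\Delta_y(dx)$. Here $\Delta_y$ is the measure of Lemma 4(a) for $\Pi(\cdot|y)$. Telescoping over the half-turns, and using sub-invariance for the terms $\Delta'$, gives
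$$(1-CTe^{-\ell})\,\mathbf 1_{\mathcal B}\nu\le\nu_0+\sum_{i=1}^T\nu_i\le\mathbf 1_{\mathcal B}\nu.\tag{14}$$

The repair trial proceeds with probability $T(1+\pi)e^{-\ell^3}$ and otherwise aborts. It chooses $i$ uniformly and draws $Y$ with the slow sampler. It runs the rare trial of Lemma 4(a) without that trial's initial abort, and then completes stage 3 from the $i$-th half-turn. Its law is $(1\pm Ce^{-\ell})\sum_{i\ge1}\nu_i$.

*Accuracy.* We have $n\le4\ell^2e^{\ell/100}$. By (13), (14) and Lemma 1(b), the laws of the three trials sum to $(1\pm e^{-\ell/3})\nu$ on all of $\mathbb R^d$. Algorithm 2 therefore makes $O(1)$ trials in expectation, and its output has $\mathsf d_\infty$ error at most $e^{-\ell/4}$.

*Cost.* In stage 1, every state has relative entropy at most $2e^\ell$, by (11). In the later stages, the slow sampler and the repair trial, the laws of the random states are at most $e^B$ times the stationary law. Since $\Pi$ has Gaussian tails, every center passed to Lemma 2(a) has second moment $e^{O(\ell)}$. Each centering thus costs $O(\ell)$ expected queries, as does the rest of a step.

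The main trial has $O(\ell^2n)$ steps, so it costs $O(\ell^5/h)$. The other two trials cost $O(1)$ in expectation. ∎

### C.2 Proof of Theorem 1

We use the definitions (7), so the proof covers composite potentials. Put $\omega_1(t)=\sqrt\eta\,\omega(\sqrt\eta\,t)$. Then $\omega_1(1)\le\sqrt{\eta/\eta_0}\le\epsilon/2$.

Lemma 2(a), with $s=\sqrt\eta$, reduces the RGO to $e^{-\phi}\gamma$, where $|\nabla\phi(0)|\le\epsilon$ and $\nabla\phi$ has modulus $\omega_1$. The first-order remainder of $\phi$ at distance $t$ is at most
$$t\,\omega_1(t)\le\tfrac\epsilon2(t+t^2)\le t^2/4+\epsilon,$$
so (4) holds.

Take $h=\frac\epsilon2\min\{1,\sqrt{\eta_1/\eta}\}$. Then $\omega_1(h)\le\epsilon$ and
$$h\,\omega_1(hR)\le h\,\omega_1(h\sqrt d)+h\,\omega_1(1)\le\epsilon.$$
Concavity gives $\eta_1\ge\eta_0/\sqrt d$, so $d/h\le2\ell^2d^{5/4}\le e^{\ell/100}$. Theorem 3 now applies. ∎

### C.3 Proofs of Propositions 1–3

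For Proposition 1, rescale so that $x_0=0$ and $\beta=1$. Apply Theorem 3 to the perturbation $f-|x|^2/2$, with
$$\omega(t)=\kappa t,\qquad\ell=\lceil C\log(2\kappa d/\delta)\rceil,\qquad h=\epsilon/(2\kappa+2\sqrt\kappa\,d^{1/4}).$$

For Propositions 2 and 3, rescale so that $x_0=0$ and $\eta_0=1$. Then $\omega(t)\le1+t$. Since $\mathbb E_\nu\nabla f=0$, we have $|\nabla f(0)|\le1+\sqrt{\mathcal M_2}$. Thus $\nu$ is tame for
$$\ell=\lceil C\log(2+d+\mathcal M_2+1/C_{\rm LSI}+1/\delta)\rceil.$$

Take $\eta=1/(4\ell^4)$ and run the chain of Lemma 1(c) with the RGO of Theorem 1. It has $T=O(\ell+\ell^5/C_{\rm LSI})\le e^{\ell/8}$ steps, so the RGO errors change its density by a factor $\exp(\pm e^{-\ell/8})$. Centering costs $O(\ell)$ per call in expectation, as in Appendix C.1. Combine this chain with the tail trial, as in the slow sampler. ∎

## D Proof of Theorem 2

We build a random potential that conceals a staircase placed around the algorithm's output. The staircase lowers the target density there by a large factor, yet leaves the run about as likely as before.

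Rescale so that $\eta=1$. Write $\nu_f\propto e^{-f}\gamma$ and
$$N_*=\sqrt{\eta/\eta_1}=(Ld^{\alpha/2})^{1/(1+\alpha)}\le d^{1/4}.$$
Suppose the claim fails with exponent $C_*$. Then there is an integer $8\le n\le8N_*/(\log d)^{C_*}$ such that the algorithm uses at most $n/8$ expected queries on every instance.

Set $b=\sqrt d/(100n)\ge1$ and $A=\lceil10\log d\rceil$. Below, $\mathsf p$ denotes powers of $\log d$ that do not depend on $C_*$. Taking $C_*$ large makes
$$Lb^{1+\alpha}/\sqrt d=(N_*/100n)^{1+\alpha}\tag{15}$$
exceed all of them. The notation in this appendix is independent of Section 3.

### D.1 The random potential

Use the scales $b_i=2^ib$ for $0\le i\le I=\lceil\log_2(1000n)\rceil$. Give each scale $\lceil20\log d\rceil$ *slots*, and let $P$ be $100$ times the total number of slots.

Fix a smooth $\chi\ge0$ supported in $[-1/P,1+1/P]$, with $\sum_{c\in\mathbb Z}\chi(t-c)=1$ and $|\chi^{(j)}|\le CP^j$ for $j\le3$. A *tree* assigns to each slot a direction $\theta\in\{\pm1\}^d$ and an offset $o\in\{0,1/P,\dots,1-1/P\}$. A slot of scale $i$ then defines the partition of unity
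$$x\mapsto\chi(8\langle\theta,x\rangle/b_i+o-c),\qquad c\in\mathbb Z.$$

A *cell of level $i$* is a product of one such function from every slot of scale at least $i$. Each cell of positive level is the sum of its children. A cell *touches* $x$ if $x$ lies in the closed support of every factor.

Let $m$ be the number of trees, which is even. Let $\beta$ be a smooth cutoff equal to one on $\{|x|\le3\sqrt d\}$ and supported in $\{|x|<4\sqrt d\}$. Define
$$W_\xi(x)=\beta(x)\frac\sigma{\sqrt m}\sum_{\rm trees}\ \sum_{i=0}^I2^i\sum_{\varphi\text{ of level }i}\xi_\varphi\,\varphi(x),$$
keeping the finitely many cells that touch $\{|x|\le4\sqrt d\}$. Here $\sigma$ is a power of $\log d$, fixed in Lemma 8. The coefficients lie in the lattice $\frac{2A}{\sigma\sqrt m\,2^I}\mathbb Z$ and have the discrete Gaussian law $p(\xi)\propto e^{-|\xi|^2/2}$. This law is $1$-sub-Gaussian [23].

Let $W_{\xi,i}$ be the level-$i$ part. Take $j\le3$ derivatives in fixed unit directions. By the partition-of-unity property and Khintchine's inequality, the resulting linear functional of $\xi$ has Euclidean norm at most $\mathsf p\,2^ib_i^{-j}$. Dudley's inequality, over the point and the directions, then shows that with probability at least $7/8$,
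$$\sup_x\|\nabla^jW_{\xi,i}(x)\|_{\rm op}\le\mathsf p\sqrt d\,2^ib_i^{-j}\qquad\text{for all }i\text{ and }j\le2.\tag{16}$$
By Cauchy–Schwarz, (16) also holds for every coefficient vector of norm at most $\sqrt d$.

Call $\xi$ *admissible* if it satisfies (16) with twice the right side. Interpolate between $j=1$ and $j=2$. For admissible $\xi$, the Hölder constant of $\nabla W_\xi$ is then at most $\mathsf p\sqrt d/b^{1+\alpha}\le L/2$, by (15). Also $|W_\xi|\le\mathsf p\,n\sqrt d\le d/100$. Comparison with $\gamma$ gives
$$\nu_{W_\xi}(|x|>2\sqrt d)\le e^{-d/3},\qquad\nu_{W_\xi}(|x-z|\le\sqrt d/10)\le\tfrac12\quad\text{for all }z.\tag{17}$$

### D.2 Concealing a staircase

Partition $\{|x|\le2\sqrt d\}$ into finitely many sets $\mathcal C_z$ of diameter at most one, with marked points $z\in\mathcal C_z$. Around $z$, consider the shells
$$\{3bj<|x-z|\le3b(j+1)\},\qquad1\le j\le2n.$$
They lie within distance $\sqrt d/10$ of $z$.

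For a set $S$ of $n$ shells, let $F_{z,S}$ be a smooth radial function that equals $n$ near $z$. It drops by one across the middle third of each shell in $S$, with a fixed monotone profile, and is locally constant elsewhere. It is $C/b$-Lipschitz, and $A\nabla F_{z,S}$ has Hölder constant at most $CA/b^{1+\alpha}\le L/2$.

For admissible $\xi$, the function $W_\xi+AF_{z,S}$ is therefore a valid instance. By (17),
$$\nu_{W_\xi+AF_{z,S}}(\mathcal C_z)\le2e^{-An}\,\nu_{W_\xi}(\mathcal C_z).\tag{18}$$

**Lemma 8.** *Suppose at most $n$ query points all avoid the shells in $S$. Then there is a lattice vector $u$ with $|u|^2\le n$ such that $W_u=AF_{z,S}$ near each query point.*

*Proof.* Write $F=F_{z,S}$. It is integer-valued and locally constant at the queries. It takes equal values at queries less than $b$ apart. Queries of norm above $4\sqrt d$ can be ignored, since both functions vanish near them.

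Call a tree *suitable* if both of the following hold:

- Any two queries touched by one level-$i$ cell are less than $b_i$ apart, for every $i$.
- At most $5n$ level-zero cells touch a query.

Consider a uniformly random tree. If $|x-x'|\ge b_i$, the Paley–Zygmund inequality gives $|\langle\theta,x-x'\rangle|\ge b_i/2$ with probability at least $3/16$. A slot of scale $i$ then separates $x$ from $x'$. So the first condition fails with probability at most $n^2(I+1)d^{-2}$.

The expected number of level-zero cells touching a given point is at most $(1+3/P)^{P/100}\le1.1$. By Markov's inequality, the second condition fails with probability at most $0.22$. We can therefore select $m/2$ suitable trees.

In a selected tree, give each cell $\varphi$ that touches a query the value $F_\varphi$ of $F$ at the first such query. Set
$$u_\varphi=\frac{2A}{\sigma\sqrt m\,2^i}\big(F_\varphi-F_{{\rm parent}(\varphi)}\big),$$
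with parent value zero at level $I$. All other coefficients are zero.

Near a query $x$, the sum over levels telescopes to $\sum_{\text{level }0}F_\varphi\varphi=F(x)$. Since $\beta F=F$, we get $W_u=AF$ there.

The differences in parentheses are integers of size at most $C2^i$, and each level has at most $5n$ touched cells. Hence $|u|^2\le C(I+1)nA^2/\sigma^2$. Choose $\sigma$ so that this is at most $n$. ∎

### D.3 Counting runs

Fix the algorithm's random seed. Let $\mathcal G$ be the set of $\xi$ satisfying (16) for which the run on $W_\xi$ makes at most $n$ queries and returns a point of norm at most $2\sqrt d$. Write $\mathbb E$ for the average over seeds. By Markov's inequality and (17),
$$\mathbb E\sum_{\xi\in\mathcal G}p(\xi)\ge\tfrac12.$$

For $\xi\in\mathcal G$, let $\mathcal C_z$ contain the output. Let $S$ be the first $n$ shells around $z$ that contain no query. Let $u$ be given by Lemma 8, chosen by a fixed rule from the queries, $z$ and $S$.

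The values of $F_{z,S}$ at the queries form one of at most $(n+1)^n$ lists. Given this list and $\xi+u$, we can replay the run by subtracting the appropriate constant from each answer. This recovers $u$, and then $\xi$. Therefore
$$\sum_{\xi\in\mathcal G}p(\xi+u)\le(n+1)^n.$$
Since $p(\xi+u)\,p(\xi-u)=e^{-|u|^2}p(\xi)^2$, Cauchy–Schwarz gives
$$\mathbb E\sum_{\xi\in\mathcal G}p(\xi-u)\ge\tfrac14e^{-n}(n+1)^{-n}.\tag{19}$$

On the other hand, $\xi'=\xi-u$ is admissible, because $|u|\le\sqrt d$. The instance $W_{\xi'}+AF_{z,S}$ agrees with $W_\xi$ near every query, so it produces the same run and an output in $\mathcal C_z$. In particular, the seed and $(\xi',z,S)$ determine $\xi$. The assumed output bound and (18) give
$$\mathbb E\sum_{\xi\in\mathcal G}p(\xi-u)\le\sum_S\ \sum_{\xi'\ {\rm admissible}}p(\xi')\sum_zd\cdot\nu_{W_{\xi'}+AF_{z,S}}(\mathcal C_z)\le2d\,4^ne^{-An}.$$
Since $A\ge10\log d$ and $n\le d$, this contradicts (19). ∎
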